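# Bohr Sets and the Admissible Step Sizes of the S-Iteration Process of Halpern-Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the S-iteration process of Halpern-type for a nonexpansive mapping and two inverse strongly monotone variational inequalities that have a common solution in a Hilbert space. Let the weights $\beta_n$ lie in $[0,1]$, and let the step sizes $s_n,t_n\ge0$ stay away from their usual upper bounds. We prove that the process converges strongly to the viscosity solution, for all data and all anchor sequences satisfying Wittmann's conditions, if and only if $\{\beta_n\}$ is nonresonant and the sequences $\{\beta_ns_n\}$, $\{(1-\beta_n)t_n\}$ satisfy a positivity condition along every Bohr set. In particular, the summable variation of the step sizes can be deleted from the theorem of Sahu, Kumar and Wen, and most step sizes may even be zero. We also show that the criterion cannot be tested in any fixed finite dimension.

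*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J20, 47J25, 43A60.

*Keywords.* Nonexpansive mapping; Inverse strongly monotone mapping; Variational inequality; S-iteration process; Halpern iteration process; Bohr set.

## 1. Introduction

Variational inequalities, which go back to Stampacchia [1], provide a common framework for constrained minimization, complementarity and equilibrium problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:C\to H$. We write $\Omega_A$ for the solution set of the problem

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0 \text{ for all } y\in C. \tag{1}$$

Its solutions are the fixed points of $P_C(I-sA)$ for any $s>0$, so they can be sought by fixed point methods.

In 1967, Halpern [2] considered, for a nonexpansive mapping $S:C\to C$, the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n. \tag{2}$$

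In 1992, Wittmann [3] proved its strong convergence when $Fix(S)\neq\emptyset$ and the anchor sequence $\{\alpha_n\}\subset(0,1)$ satisfies

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty. \tag{W}$$

To find a point of $Fix(S)\cap\Omega_A$ for a $\mu$-inverse strongly monotone mapping $A$, Iiduka and Takahashi [4] (with $f$ constant) and Chen, Zhang and Fan [5] (with $f$ a contraction) studied

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_C(x_n-s_nAx_n). \tag{3}$$

Both papers assume that $\{s_n\}$ lies in a compact subset of $(0,2\mu)$ and has summable variation.

In 2019, building on Sahu [6], Sahu, Kumar and Wen [7] added a $\nu$-inverse strongly monotone mapping $B$ and introduced the process

$$\begin{cases}x_{n+1}=\beta_nSP_C(x_n-s_nAx_n)+(1-\beta_n)SP_C(y_n-t_nBy_n),\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n.\end{cases} \tag{4}$$

Suppose that $F=Fix(S)\cap\Omega_A\cap\Omega_B\ne\emptyset$. Their Theorem 3.3 gives strong convergence to the viscosity solution, that is, to the unique $x^*\in F$ with

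$$\langle (I-f)x^*,x-x^*\rangle\ge0\quad\text{for all }x\in F. \tag{5}$$

It assumes (W) together with

$$\{\beta_n\},\{s_n\},\{t_n\}\text{ lie in compact subsets of }(0,1),\ (0,2\mu),\ (0,2\nu),\text{ respectively}, \tag{6}$$

$$\sum_n\big(|\beta_{n+1}-\beta_n|+|s_{n+1}-s_n|+|t_{n+1}-t_n|\big)<\infty. \tag{7}$$

Conditions like (7) also occur in general theorems on sequences of nonexpansive mappings [8, 9]. The approaches known to us that accommodate irregular step sizes either modify the algorithm, by Mann averaging [10, 11] or by shrinking projections [12], or require strongly nonexpansive mappings [13]. They do not cover (3) or (4), in which $S$ may be an isometry.

The purpose of this paper is to find the exact replacement for (6) and (7), leaving the algorithm unchanged. Let $\beta_n\in[0,1]$, $s_n,t_n\ge0$, $\sup s_n<2\mu$ and $\sup t_n<2\nu$. Theorem 3.6 shows that (4) converges to $x^*$ for all data and all anchor sequences satisfying (W) precisely when $\{\beta_n\}$ is *nonresonant* and both $\{\beta_ns_n\}$ and $\{(1-\beta_n)t_n\}$ are *Bohr positive* (Definition 2.1).

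Thus the variation of the step sizes is irrelevant, while the arithmetic structure of the times at which they are small is decisive. For example, one suitably placed evaluation of $A$ in each block of $N$ iterations is enough (Example 3.8). Yet omitting only every $N$th evaluation destroys convergence for some data exactly when $\dim H\ge N$ (Theorem 3.9). We also obtain the corresponding characterization for (3).

Our proof does not begin by showing $x_{n+1}-x_n\to0$. We select long blocks of iterates by combining Maingé's idea of choosing favourable indices [14] with a rising-sun argument, and we study their limits by classical harmonic analysis. The use of averages to produce fixed points comes from Baillon [15]; Shioji and Takahashi [16] used Banach limits for a related purpose in the study of (2).

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Sums over $h<L$ start at $h=0$. A mapping $T:C\to H$ is called

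(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(ii) a *$k$-contraction*, where $0\le k<1$, if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y\in C$;

(iii) *$\mu$-inverse strongly monotone*, where $\mu>0$, if $\langle Tx-Ty,x-y\rangle\ge\mu\|Tx-Ty\|^2$ for all $x,y\in C$.

A *Bohr set* is a set of the form

$$D=\{h\in\mathbb Z:\ |e^{ih\theta_l}-1|<\varepsilon\text{ for }l=1,\dots,r\},$$

where $\theta_1,\dots,\theta_r\in\mathbb R$ and $\varepsilon>0$. Examples are $\mathbb Z$ and $N\mathbb Z$. We put $D(L)=D\cap[0,L)$.

**Definition 2.1.** A bounded sequence $\{\lambda_n\}$ is *nonresonant* if

$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1L\Big|\sum_{h<L}\lambda_{n+h}e^{ih\theta}\Big|=0\quad\text{for every }\theta\notin2\pi\mathbb Z.$$

A nonnegative sequence $\{\lambda_n\}$ is *Bohr positive* if for every Bohr set $D$ there is $L$ such that

$$\liminf_{n\to\infty}\sum_{h\in D(L)}\lambda_{n+h}>0.$$

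It has *positive lower mean* if there are $L_0\in\mathbb N$ and $\kappa>0$ such that $\sum_{h<L_0}\lambda_{n+h}\ge\kappa L_0$ for all large $n$.

Nonresonant sequences form a vector space containing the constants. Taking $D=\mathbb Z$ shows that a Bohr positive sequence has positive lower mean.

**Lemma 2.2.** ([17, 18])

(i) *$\langle x-P_Cx,P_Cx-y\rangle\ge0$ for all $x\in H$ and $y\in C$.*

(ii) *If $S:C\to C$ is nonexpansive and $A:C\to H$ is inverse strongly monotone, then $Fix(S)$ and $\Omega_A$ are closed and convex.*

(iii) *If $c_n\ge0$ and $c_{n+1}\le(1-\lambda_n)c_n+\lambda_n\eta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\eta_n\to0$, then $c_n\to0$.*

For a finite complex measure $\mathfrak m$ on $\mathbb R/2\pi\mathbb Z$, put $\widehat{\mathfrak m}(h)=\int e^{ih\theta}\,d\mathfrak m(\theta)$. We call $\{\widehat{\mathfrak m}(h)\}_{h\ge0}$ a *Fourier–Stieltjes sequence*.

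**Lemma 2.3.** ([19, Chapter I])

(i) (Herglotz) *Every positive definite function on $\mathbb Z$ equals $\widehat{\mathfrak m}$ for a finite positive measure $\mathfrak m$.*

(ii) (Wiener) *If $\mathfrak m$ has no atoms, then $L^{-1}\sum_{h<L}|\widehat{\mathfrak m}(h)|\to0$.*

The next lemma is a form of the standard estimate for a projection step that remains useful for small $s$.

**Lemma 2.4.** *Let $A$ be $\mu$-inverse strongly monotone and let $p\in\Omega_A$. For $x,z\in C$ put*

$$G_A(x,z)=\mu\|Ax-Ap\|^2+\langle Ap,z-p\rangle,$$

*which is a sum of two nonnegative terms.*

(i) *If $0\le s<2\mu$ and $z=P_C(x-sAx)$, then*

$$\|z-p\|^2\le\|x-p\|^2-\frac{2\mu-s}{4\mu}\big(\|x-z\|^2+2sG_A(x,z)\big).$$

(ii) *If $x_j,z_j\in C$, $x_j\rightharpoonup w$, $x_j-z_j\to0$ and $G_A(x_j,z_j)\to0$, then $w\in\Omega_A$.*

*Proof.* (i) By Lemma 2.2(i) and inverse strong monotonicity,

$$\begin{aligned}\|x-p\|^2-\|z-p\|^2&\ge\|x-z\|^2+2s\langle Ax,z-p\rangle\\&\ge\|x-z\|^2+2sG_A(x,z)-2s\|Ax-Ap\|\,\|x-z\|.\end{aligned}$$

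With $\rho=\sqrt{s/(2\mu)}$, the subtracted term is at most

$$\rho\big(\|x-z\|^2+2s\mu\|Ax-Ap\|^2\big)\le\rho\big(\|x-z\|^2+2sG_A(x,z)\big).$$

It remains to note that $1-\rho\ge(1-\rho^2)/2=(2\mu-s)/(4\mu)$.

(ii) We have $w\in C$, $Ax_j\to Ap$ and $\langle Ap,w-p\rangle=0$. Since $\mu\|Ax_j-Aw\|^2\le\langle Ax_j-Aw,x_j-w\rangle\to0$, we get $Aw=Ap$. Hence $\langle Aw,y-w\rangle=\langle Ap,y-p\rangle\ge0$ for all $y\in C$. □

**Lemma 2.5.** *For every Bohr set $D$ there is a real function*

$$P(h)=c_0+\sum_{l=1}^qc_l\cos(h\omega_l),\qquad c_0>0,\quad\omega_l\notin2\pi\mathbb Z,$$

*such that $P\le\mathbf 1_D$ on $\mathbb Z$. Consequently, every nonnegative nonresonant sequence with positive lower mean is Bohr positive.*

*Proof.* Shrinking $D$, we may assume $\varepsilon\le1$. Put $Q(h)=\prod_{l=1}^r\cos^{2m}(h\theta_l/2)$. Then $Q\le1$ everywhere and $Q\le(1-\varepsilon^2/4)^m$ off $D$. By the binomial formula, $Q$ is a combination of functions $\cos(h\omega)$ with nonnegative coefficients, and its constant term is at least

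$$\Big(4^{-m}\tbinom{2m}{m}\Big)^r\ge(2m+1)^{-r}.$$

So $P=Q-(1-\varepsilon^2/4)^m$ has the required properties for large $m$.

For a sequence $\{\lambda_n\}$ as in the second assertion, we obtain

$$\liminf_n\sum_{h\in D(L)}\lambda_{n+h}\ge\liminf_n\sum_{h<L}P(h)\lambda_{n+h}\ge c_0\kappa L-o(L),$$

which is positive for large $L$. □

**Lemma 2.6.** *Let $\{\varphi_h\}$ be a real Fourier–Stieltjes sequence. Then $\bar\varphi=\lim_LL^{-1}\sum_{h<L}\varphi_h$ exists, and the following hold.*

(i) *If $\{c_h\}$ is bounded and $L^{-1}\sum_{h<L}c_he^{ih\theta}\to0$ for all $\theta\notin2\pi\mathbb Z$, then $L^{-1}\sum_{h<L}c_h(\varphi_h-\bar\varphi)\to0$.*

(ii) *Let $E$ be a set of nonnegative integers. Suppose that for every Bohr set $D$ there is $L$ such that $E$ meets $h+D(L)$ for all $h\ge0$. Then $\bar\varphi\le\sup_{h\in E}\varphi_h$.*

*Proof.* Write $\varphi_h=\widehat{\mathfrak m}(h)=\psi_h+\zeta_h$, where $\psi_h=\sum_\theta\mathfrak m(\{\theta\})e^{ih\theta}$. This series converges absolutely, and the Cesàro means of $|\zeta_h|$ tend to zero by Lemma 2.3(ii). Dominated convergence gives $\bar\varphi=\mathfrak m(\{0\})$ and (i).

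For (ii), suppose that $\varphi_h\le\bar\varphi-3\eta$ on $E$ for some $\eta>0$. By truncating the series for $\psi$, we find a Bohr set $D$ such that $|\psi_{h+d}-\psi_h|\le\eta$ for all $h$ and all $d\in D$. Let $L$ correspond to $D$.

The bounded sequence $\operatorname{Re}\psi_h$ has mean $\bar\varphi$. Hence the set of $h$ with $\operatorname{Re}\psi_h\ge\bar\varphi-\eta$ has positive lower density. For such $h$, choose $d\in D(L)$ with $h+d\in E$. Then $\operatorname{Re}\psi_{h+d}\ge\bar\varphi-2\eta$, so $|\zeta_{h+d}|\ge\eta$. Thus $\sum_{d<L}|\zeta_{h+d}|\ge\eta$ on a set of positive lower density, a contradiction. □

If $\{\alpha_n\}\subset(0,1)$ and $\sum\alpha_n=\infty$, let $J_n=\{n,\dots,n'-1\}$, where $n'$ is the least integer with $\sum_{l=n}^{n'-1}\alpha_l\ge1$. Then $1\le\sum_{l\in J_n}\alpha_l<2$. We shall use the condition

**(C1)** $\{\alpha_n\}\subset(0,1)$, $\ \alpha_n\to0$, $\ \sum\alpha_n=\infty$, and $\sum_{l\in J_n}|\alpha_{l+1}-\alpha_l|\to0$.

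It follows from (W). Its last part also holds whenever $\alpha_{n+1}/\alpha_n\to1$. We call a nonnegative sequence $\{r_n\}$ *negligible* if $\sum_{l\in J_n}\alpha_lr_l\to0$.

**Lemma 2.7.** *Assume (C1), and let $\{r_n\}$ be negligible.*

(i) *The sequence $\{\sqrt{r_n}\}$ is negligible. If $\{r_n\}$ is bounded, then $\{r_{n+1}\}$ is negligible.*

(ii) *If $\{\rho_n\}$ is bounded and $\rho_{n+1}\le\rho_n+r_n$, then $\{|\rho_{n+1}-\rho_n|\}$ is negligible.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality and from

$$\sum_{l\in J_n}\alpha_lr_{l+1}\le\sum_{l\in J_n}\alpha_lr_l+\Big(\alpha_{n'}+\sum_{l\in J_n}|\alpha_{l+1}-\alpha_l|\Big)\sup_lr_l.$$

For (ii), use $|\rho_{l+1}-\rho_l|\le2r_l+\rho_l-\rho_{l+1}$ and

$$\sum_{l\in J_n}\alpha_l(\rho_l-\rho_{l+1})=\alpha_n\rho_n-\alpha_{n'}\rho_{n'}+\sum_{l\in J_n}(\alpha_{l+1}-\alpha_l)\rho_{l+1}\to0.\qquad□$$

**Lemma 2.8.** *Assume (C1). Let $a_n,\Delta_n\ge0$, let $\{b_n\}$ be bounded, and suppose that*

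$$a_{n+1}\le a_n+\alpha_nb_n-\Delta_n \tag{8}$$

*and $\ell=\limsup a_n\in(0,\infty)$. Let $\delta>0$ and let $\{r_n\}$ be negligible. Then there are $n_j\to\infty$ with $a_{n_j}\ge\ell/2$ such that, for all $h\ge0$ and $L\ge1$,*

$$\frac{\alpha_{n_j+h}}{\alpha_{n_j}}\to1,\qquad r_{n_j+h}\to0,\qquad\sup_j\frac{\Delta_{n_j+h}}{\alpha_{n_j}}<\infty,\qquad\liminf_j\frac1L\sum_{l<L}b_{n_j+l}\ge-\delta. \tag{9}$$

*Proof.* By (C1), we may enlarge $r_n$ so that $r_n\ge|\alpha_{n+1}/\alpha_n-1|$. Put $M=\delta+\sup|b_n|$ and $\eta=\min\{1/2,\ell/(4M)\}$.

Choose $m_j\to\infty$ with $a_{m_j}\to\ell$. For large $j$, let $k_j<m_j$ be the largest index with $\sum_{n=k_j}^{m_j-1}\alpha_n\ge\eta$. Then $k_j\to\infty$ and these sums tend to $\eta$. Hence, for large $j$, we have $\{k_j,\dots,m_j-1\}\subset J_{k_j}$, and (8) gives $a_n\ge\ell/2$ for $k_j\le n\le m_j$.

Choose positive numbers $K_j\to\infty$ with $K_j\sum_{n=k_j}^{m_j-1}\alpha_nr_n\to0$, and set

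$$c_{j,n}=\alpha_n(b_n+\delta-K_jr_n)-\Delta_n\le M\alpha_n.$$

Since $\liminf_j(a_{m_j}-a_{k_j})\ge0$, inequality (8) gives, for large $j$,

$$\sum_{n=k_j}^{m_j-1}c_{j,n}\ge a_{m_j}-a_{k_j}+\delta\eta-o(1)\ge\frac{\delta\eta}2.$$

Let $n_j$ minimize the partial sum $\sum_{n=k_j}^{m-1}c_{j,n}$ over $m\in\{k_j,\dots,m_j\}$. Then $\sum_{n=n_j}^{m-1}c_{j,n}\ge0$ for $n_j\le m\le m_j$, and for $m=m_j$ this sum is at least $\delta\eta/2$. As $c_{j,n}\le M\alpha_n$ and $\alpha_n\to0$, it follows that $m_j-n_j\to\infty$. Therefore, for each $L$ and all large $j$,

$$\sum_{h<L}\big(\Delta_{n_j+h}+K_j\alpha_{n_j+h}r_{n_j+h}\big)\le\sum_{h<L}\alpha_{n_j+h}(b_{n_j+h}+\delta)\le M\sum_{h<L}\alpha_{n_j+h}. \tag{10}$$

Suppose that $\alpha_{n_j+l}/\alpha_{n_j}\to1$ for $0\le l\le h$, which is trivial for $h=0$. Then (10) with $L=h+1$ gives $r_{n_j+h}\to0$, and hence $\alpha_{n_j+h+1}/\alpha_{n_j}\to1$. Induction proves the first two assertions of (9). The other two follow on dividing (10) by $\alpha_{n_j}$. □

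## 3. Main result

Fix $\mu,\nu>0$. By *admissible data* we mean a nonempty closed convex subset $C$ of a real Hilbert space $H$, a point $x_1\in C$, a nonexpansive mapping $S:C\to C$, a $k$-contraction $f:C\to C$, and mappings $A,B:C\to H$ that are $\mu$- and $\nu$-inverse strongly monotone, respectively, such that

$$F=Fix(S)\cap\Omega_A\cap\Omega_B\ne\emptyset.$$

The unique solution $x^*$ of (5) is the fixed point of the contraction $P_F\circ f$. Throughout, we write

$$\gamma_n=\alpha_n(1-\beta_n),\qquad\sigma_n=\beta_ns_n(2\mu-s_n),\qquad\tau_n=(1-\beta_n)t_n(2\nu-t_n).$$

**Algorithm 3.1.** *Given admissible data, generate $\{x_n\}$ by (4), with parameters satisfying (C1) and the following conditions:*

**(C2)** *$\{\beta_n\}\subset[0,1]$ is nonresonant, and $\{1-\beta_n\}$ has positive lower mean;*

**(C3)** *$s_n\in[0,2\mu)$, $\ t_n\in[0,2\nu)$, $\ \alpha_n/(2\mu-s_n)\to0$ and $\alpha_n/(2\nu-t_n)\to0$;*

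**(C4)** *for every Bohr set $D$ there is $L$ with $\alpha_n^{-1}\sum_{h\in D(L)}\sigma_{n+h}\to\infty$;*

**(C5)** *for every Bohr set $D$ there is $L$ with $\alpha_n^{-1}\sum_{h\in D(L)}\tau_{n+h}\to\infty$.*

**Remark 3.2.** Every Bohr set contains $0$. Hence (6) and $\alpha_n\to0$ already imply (C3)–(C5), with $L=1$.

We first prove convergence for a given anchor sequence.

**Theorem 3.3.** *For all admissible data, the sequence generated by Algorithm 3.1 converges strongly to the solution $x^*$ of (5).*

*Proof.* Put

$$p=x^*,\quad u=f(p)-p,\quad a_n=\|x_n-p\|^2,\quad z_n=P_C(x_n-s_nAx_n),\quad v_n=P_C(y_n-t_nBy_n).$$

We divide the proof into six steps.

**Step 1.** *The iterates are bounded and satisfy an inequality of the form (8).*

By Lemma 2.4(i), $\|z_n-p\|\le\|x_n-p\|$ and $\|v_n-p\|\le\|y_n-p\|$. Hence

$$\|x_{n+1}-p\|\le(1-(1-k)\gamma_n)\|x_n-p\|+\gamma_n\|u\|\le\max\Big\{\|x_n-p\|,\frac{\|u\|}{1-k}\Big\}.$$

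So the iterates are bounded, and $K=\sup\|f(x_n)-x_n\|$ is finite. Expanding $y_n-p=x_n-p+\alpha_n(f(x_n)-x_n)$ gives

$$\|y_n-p\|^2\le a_n+2\alpha_n\big(\langle u,x_n-p\rangle-(1-k)a_n\big)+K^2\alpha_n^2.$$

Also $a_{n+1}\le\beta_n\|z_n-p\|^2+(1-\beta_n)\|v_n-p\|^2$. Lemma 2.4(i) now yields (8) with the bounded sequence

$$b_n=2(1-\beta_n)\big(\langle u,x_n-p\rangle-(1-k)a_n\big)+K^2\alpha_n$$

and with

$$\begin{aligned}\Delta_n={}&\beta_n\frac{2\mu-s_n}{4\mu}\big(\|x_n-z_n\|^2+2s_nG_A(x_n,z_n)\big)\\&+(1-\beta_n)\frac{2\nu-t_n}{4\nu}\big(\|y_n-v_n\|^2+2t_nG_B(y_n,v_n)\big).\end{aligned}$$

**Step 2.** *Put $\varepsilon_n=\|x_{n+1}-Sx_n\|$, $\rho_0(n)=\|x_n-p\|$, and $\rho_d(n)=\|x_{n+d}-x_n\|$ for $d\ge1$. Then the following sequence is negligible:*

$$r_n=\varepsilon_n+\sum_{d\ge0}2^{-d}|\rho_d(n+1)-\rho_d(n)|.$$

By (8), $\sum_{l\in J_n}\Delta_l\le\sup_la_l+2\sup_l|b_l|$. Let

$$R_n=\beta_n\|x_n-z_n\|^2+(1-\beta_n)\|y_n-v_n\|^2.$$

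By (C3), $\alpha_nR_n\le\eta_n\Delta_n$ for some $\eta_n\to0$, so $\{R_n\}$ is negligible. Moreover,

$$\varepsilon_n\le\beta_n\|z_n-x_n\|+(1-\beta_n)\|v_n-x_n\|\le\sqrt{R_n}+K\alpha_n.$$

Hence the bounded sequence $\{\varepsilon_n\}$ is negligible, by Lemma 2.7(i).

Since $S$ is nonexpansive and $Sp=p$, we have $\rho_d(n+1)\le\rho_d(n)+\varepsilon_n+\varepsilon_{n+d}$ for every $d\ge0$. By Lemma 2.7, each sequence $\{|\rho_d(n+1)-\rho_d(n)|\}_n$ is negligible. These sequences are uniformly bounded, so the claim follows by dominated convergence.

Suppose from now on that $\ell=\limsup a_n>0$. Let $L_0$ and $\kappa$ be the constants of Definition 2.1 for $\{1-\beta_n\}$, and put

$$\delta=(1-k)\ell\kappa/2.$$

Take $\{n_j\}$ from Lemma 2.8. By a diagonal argument, we may assume that for all $h,l\ge0$:

- $x_{n_j+h}\rightharpoonup w_h\in C$ and $\beta_{n_j+h}\to\beta'_h$;
- $\langle x_{n_j+h}-p,x_{n_j+l}-p\rangle$ converges;
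- $\sigma_{n_j+h}/\alpha_{n_j}$ and $\tau_{n_j+h}/\alpha_{n_j}$ converge in $[0,\infty]$.

**Step 3.** *For every $y\in H$, $\{\langle y,w_h-p\rangle\}_{h\ge0}$ is a Fourier–Stieltjes sequence.*

Since $r_{n_j+h}\to0$, the limit $\lim_j\rho_d(n_j+h)$ does not depend on $h$. By polarization,

$$\lim_j\langle x_{n_j+h}-p,x_{n_j+l}-p\rangle=g(h-l) \tag{11}$$

for a real, even, positive definite function $g$ on $\mathbb Z$ with $g(0)\ge\ell/2$. Write $g=\widehat{\mathfrak m}$ as in Lemma 2.3(i).

Let $\{c_h\}_{h\ge0}$ be a finitely supported complex sequence. Apply the Cauchy–Schwarz inequality to $y$ and $\sum c_h(x_{n_j+h}-p)$ in the complexification of $H$, and let $j\to\infty$. This gives

$$\Big|\sum_hc_h\langle y,w_h-p\rangle\Big|^2\le\|y\|^2\sum_{h,l}c_h\bar c_l\,g(h-l)=\|y\|^2\int\Big|\sum_hc_he^{ih\theta}\Big|^2d\mathfrak m.$$

Thus $e^{ih\theta}\mapsto\langle y,w_h-p\rangle$ defines a bounded linear functional on a subspace of $L^2(\mathfrak m)$. By the Riesz representation theorem, there is $\phi\in L^2(\mathfrak m)\subset L^1(\mathfrak m)$ with $\langle y,w_h-p\rangle=\int e^{ih\theta}\phi\,d\mathfrak m$ for all $h\ge0$. This proves the claim.

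In particular, by Lemma 2.6, the bounded sequence $L^{-1}\sum_{h<L}w_h$ converges weakly to a point $\bar w\in C$.

**Step 4.** *$\bar w\in Fix(S)$.*

The limits $\Lambda_h=\lim_j\|x_{n_j+h}-\bar w\|^2$ exist and are bounded in $h$. We have

$$\|x_{n+1}-S\bar w\|\le\|x_n-\bar w\|+\varepsilon_n.$$

Square this inequality, put $n=n_j+h$, and let $j\to\infty$. We obtain

$$\Lambda_{h+1}+2\langle w_{h+1}-\bar w,\bar w-S\bar w\rangle+\|\bar w-S\bar w\|^2\le\Lambda_h.$$

Averaging over $h<L$ and letting $L\to\infty$ gives $\|\bar w-S\bar w\|^2\le0$.

**Step 5.** *$\bar w\in\Omega_A\cap\Omega_B$.*

Let $E=\{h\ge0:\sigma_{n_j+h}/\alpha_{n_j}\to\infty\}$. Since $s_n<2\mu$,

$$\Delta_n\ge\frac{\sigma_n}{4\mu}\Big(\frac{\|x_n-z_n\|^2}{2\mu}+2G_A(x_n,z_n)\Big).$$

For $h\in E$, (9) forces the expression in parentheses to tend to zero along $n=n_j+h$. Lemma 2.4(ii) therefore gives

$$w_h\in\Omega_A\quad\text{for all }h\in E. \tag{12}$$

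Let $D$ be a Bohr set, and take $L$ from (C4). For every $h\ge0$, (C4) and (9) give

$$\sum_{d\in D(L)}\frac{\sigma_{n_j+h+d}}{\alpha_{n_j}}\to\infty.$$

Each summand converges in $[0,\infty]$, so $E$ meets $h+D(L)$. By Step 3, Lemma 2.6(ii) and (12),

$$\langle y,\bar w-p\rangle\le\sup_{z\in\Omega_A}\langle y,z-p\rangle\quad\text{for all }y\in H.$$

As $\Omega_A$ is closed and convex, $\bar w\in\Omega_A$. Since $y_{n_j+h}\rightharpoonup w_h$, the same argument with $\tau_n$, $y_n$, $v_n$ and (C5) gives $\bar w\in\Omega_B$.

**Step 6.** *$x_n\to p$.*

By (11) and the last assertion of (9), for every $L$,

$$-\delta\le\frac2L\sum_{h<L}(1-\beta'_h)\big(\langle u,w_h-p\rangle-(1-k)g(0)\big). \tag{13}$$

Nonresonance gives $L^{-1}\sum_{h<L}(1-\beta'_h)e^{ih\theta}\to0$ for $\theta\notin2\pi\mathbb Z$. By Lemma 2.6(i), replacing $w_h$ by $\bar w$ changes the right side of (13) by $o(1)$ as $L\to\infty$.

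Steps 4 and 5 give $\bar w\in F$, so $\langle u,\bar w-p\rangle\le0$ by (5). Letting $L\to\infty$ through multiples of $L_0$, we obtain

$$-\delta\le-2\kappa(1-k)g(0)\le-2\delta,$$

a contradiction. Hence $\ell=0$. □

**Remark 3.4.** Condition (C4) was used only to deduce $\bar w\in\Omega_A$ from (12). In particular, it is not needed when $A=0$.

We next describe two obstructions to convergence. For the sensitivity of (2) to the choice of anchor weights, compare Suzuki [20].

**Proposition 3.5.** *Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\beta_n\in[0,1]$ and $s_n,t_n\ge0$. Let $I_j$ be finite intervals of integers with $\min I_j\to\infty$ and $\sup_j\sum_{n\in I_j}\alpha_n<\infty$. Suppose that one of the following holds.*

(a) *For some $\theta\notin2\pi\mathbb Z$, the sums $\sum_{n\in I_j}\gamma_ne^{in\theta}$ do not tend to zero.*

(b) *We have $\liminf_j\sum_{n\in I_j}\gamma_n>0$, and there are a Bohr set $D$ and integers $m_j$ such that*

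$$\sup_j\sum_{n\in I_j\cap(m_j+D)}\lambda_n<\infty,$$

*where $\{\lambda_n\}$ is one of the sequences $\{\beta_ns_n\}$ and $\{(1-\beta_n)t_n\}$.*

*Then there are admissible data, with $C=H$ finite-dimensional, $S$ orthogonal and $f$ constant, such that (4) does not converge to $x^*$ from any initial point.*

*Proof.* If $C=H$, $S$ is linear and $f\equiv u$, then (4) reads

$$x_{n+1}=S\big(x_n+\gamma_n(u-x_n)-\beta_ns_nAx_n-(1-\beta_n)t_nBy_n\big). \tag{14}$$

(a) Take $H=\mathbb C\cong\mathbb R^2$, $Sx=e^{-i\theta}x$, $A=B=0$ and $u=1$. Then $x^*=0$, and $\xi_n=e^{in\theta}x_n$ satisfies

$$\gamma_ne^{in\theta}=\xi_{n+1}-\xi_n+\gamma_n\xi_n.$$

If $x_n\to0$, summation over $I_j$ contradicts (a).

(b) Take $P$ from Lemma 2.5. On $H=\mathbb R\times\mathbb C^q$, regarded as a real Hilbert space, put

$$S=\operatorname{diag}(1,e^{i\omega_1},\dots,e^{i\omega_q}),\qquad u=(1,0,\dots,0),$$

$$v=\frac{(1,\dots,1)}{\sqrt{q+1}},\qquad w=\sqrt{q+1}\,(c_0,\dots,c_q).$$

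Then

$$Fix(S)=\mathbb Ru,\quad\|v\|=1,\quad\langle u,v\rangle>0,\quad\langle u,w\rangle>0,\quad\langle v,S^hw\rangle\le\mathbf 1_D(h)\ \ (h\in\mathbb Z), \tag{15}$$

the last inequality holding because $\langle v,S^hw\rangle=P(h)$.

Suppose first that $\lambda_n=\beta_ns_n$. Take $B=0$ and $Ax=\mu^{-1}\langle x,v\rangle^+v$, where $a^+=\max\{a,0\}$. The inequality $(a^+-b^+)(a-b)\ge(a^+-b^+)^2$ shows that $A$ is $\mu$-inverse strongly monotone. Moreover, $F=\{cu:c\le0\}$, so $x^*=P_Fu=0$.

Fix $j$ and put $\xi_n=\langle x_n,S^{n-m_j}w\rangle$. By (14) and (15),

$$\xi_{n+1}-\xi_n\ge\gamma_n\big(\langle u,w\rangle-\xi_n\big)-\mu^{-1}\lambda_n\|x_n\|\,\mathbf 1_D(n-m_j). \tag{16}$$

Suppose that $x_n\to0$. Since $|\xi_n|\le\|x_n\|\|w\|$, summing (16) over $I_j$ gives $\langle u,w\rangle\sum_{n\in I_j}\gamma_n\le o(1)$. This contradicts (b).

If $\lambda_n=(1-\beta_n)t_n$, take $A=0$ and $Bx=\nu^{-1}\langle x,v\rangle^+v$. The same argument applies, because $x_n\to0$ implies $y_n\to0$. □

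We can now prove the characterization.

**Theorem 3.6.** *Let $\beta_n\in[0,1]$ and $s_n,t_n\ge0$, with $\sup s_n<2\mu$ and $\sup t_n<2\nu$. The following are equivalent.*

(i) *For every $\{\alpha_n\}$ satisfying (C1) and all admissible data, (4) converges strongly to $x^*$.*

(ii) *For every $\{\alpha_n\}\subset(0,1)$ satisfying (W) and all admissible data, (4) converges strongly to $x^*$.*

(iii) *Assertion (ii) holds for those data in which $C=H$ is finite-dimensional, $S$ is orthogonal and $f$ is constant.*

(iv) *The sequence $\{\beta_n\}$ is nonresonant, and both $\{\beta_ns_n\}$ and $\{(1-\beta_n)t_n\}$ are Bohr positive.*

*Proof.* The implications (i)⇒(ii)⇒(iii) are immediate.

Assume (iv). Since $\{t_n\}$ is bounded, $\{1-\beta_n\}$ has positive lower mean, so (C2) holds. Conditions (C3)–(C5) follow from $\alpha_n\to0$, the upper bounds on the step sizes, and Bohr positivity. Theorem 3.3 gives (i).

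Assume (iii). Given intervals $I_j=\{n_j,\dots,n_j+L_j-1\}$ with $L_j\ge2^j$ and $n_{j+1}>n_j+L_j$, define

$$\alpha_n=1/L_j\ \text{ for }n\in I_j,\qquad\alpha_n=2^{-n}\ \text{ for }n\notin\textstyle\bigcup_jI_j. \tag{17}$$

This sequence satisfies (W), and $\sum_{n\in I_j}\alpha_n=1$. We make three choices of the intervals.

First, suppose that $\{1-\beta_n\}$ does not have positive lower mean. We can then choose $L_j=2^j$ and $n_j$ so that $\sum_{n\in I_j}(1-\beta_n)\le1$. This gives $\sum\gamma_n<\infty$. For $C=H=\mathbb R$, $S=I$, $A=B=f=0$ and $x_1=1$, we get $x_n=\prod_{l=1}^{n-1}(1-\gamma_l)\not\to0=x^*$, contrary to (iii). So $\{1-\beta_n\}$ has positive lower mean. Consequently $\liminf_j\sum_{n\in I_j}\gamma_n>0$ for every choice of the intervals.

Second, suppose that one of the two products in (iv), say $\{\lambda_n\}$, is not Bohr positive. Then there is a Bohr set $D$ with $\liminf_n\sum_{h\in D(L)}\lambda_{n+h}=0$ for every $L$. Choose $L_j=2^j$ and $n_j$ with $\sum_{h\in D(L_j)}\lambda_{n_j+h}\le1$. Proposition 3.5(b), with $m_j=n_j$, contradicts (iii).

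Third, suppose that $\{\beta_n\}$ is not nonresonant. Then neither is $\{1-\beta_n\}$. So there are $\theta\notin2\pi\mathbb Z$, $\eta>0$ and intervals as above with

$$\Big|\sum_{n\in I_j}(1-\beta_n)e^{in\theta}\Big|\ge\eta L_j.$$

Proposition 3.5(a) contradicts (iii). □

The following examples illustrate these results.

**Example 3.7.** Let $\{\alpha_n\}$ satisfy (C1), and let $\beta_n=1/2$ and $t_n=\nu$. By Theorem 3.3, the process converges to $x^*$ for every sequence $\{s_n\}\subset(0,2\mu)$ such that

$$\alpha_n=o(s_n)\quad\text{and}\quad\alpha_n=o(2\mu-s_n).$$

Neither $o$ can be replaced by $O$. For $s_n=\mu\alpha_n$, apply Proposition 3.5(b) with $D=\mathbb Z$ and $I_j=J_j$. For $s_n=\mu(2-\alpha_n)$, take $C=H=\mathbb R$, $Sx=|x|$, $Ax=x/\mu$, $B=0$, $f\equiv1$ and $x_1=1/2$. Then $x_n=1/2$ for all $n$, whereas $x^*=0$.

**Example 3.8.** Let $N\ge2$, and let $d(n)$ be the sum of the base $N$ digits of $n$. Put $\chi_n=1$ if $N$ divides $d(n)$, and $\chi_n=0$ otherwise. Each block $\{aN,\dots,aN+N-1\}$ contains exactly one $n$ with $\chi_n=1$.

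We check that $\{\chi_n\}$ is nonresonant by Gelfond's classical argument [21]. Since $\chi_n=N^{-1}\sum_{\omega^N=1}\omega^{d(n)}$, it suffices to treat $\omega^{d(n)}$ with $\omega^N=1$ and $\omega\ne1$. For $|z|=1$ put

$$\Phi(z)=\frac1N\Big|\sum_{l<N}(\omega z)^l\Big|.$$

Then $\Phi(z)\le1$, with equality only at $z=\bar\omega$, where $\Phi(z^N)=\Phi(1)=0$. Hence $c=\max_{|z|=1}\Phi(z)\Phi(z^N)<1$.

The sum of $\omega^{d(n)}e^{in\theta}$ over a block $aN^r\le n<(a+1)N^r$ has modulus

$$N^r\prod_{l=0}^{r-1}\Phi(e^{iN^l\theta})\le N^rc^{\lfloor r/2\rfloor}.$$

The sum over any interval of length $L$ therefore has modulus at most $Lc^{\lfloor r/2\rfloor}+2N^r$ for every $r\ge2$. This proves nonresonance. By Lemma 2.5, both $\{\chi_n\}$ and $\{1-\chi_n\}$ are Bohr positive.

Under (C1), Theorem 3.6 gives convergence to $x^*$ for all admissible data in each of the following cases.

(a) $\beta_n=1/2$, $s_n=\mu\chi_n$ and $t_n=\nu\chi_n$. Here $A$, $B$ and $P_C$ are needed in only one iteration of each block of $N$.

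(b) $N=2$, $\beta_n=\chi_n$, $s_n=\mu$ and $t_n=\nu$. Here each iteration uses only one of the two variational inequalities, in Thue–Morse order.

In contrast to (b), the alternating order ($\beta_n=1$ for odd $n$, $\beta_n=0$ for even $n$) fails for some data, whichever sequence satisfying (C1) is used. Indeed, (C1) gives $\sum_{n\in J_j}(-1)^n\gamma_n\to1/2$, so Proposition 3.5(a) applies.

By Theorem 3.6, finite-dimensional problems detect every failure of its criterion. The next theorem shows that no fixed dimension does.

**Theorem 3.9.** *Let $N\ge2$ and assume (C1). Let $\{\beta_n\}$ be nonresonant, and suppose that (6) holds except that $s_n=0$ whenever $N$ divides $n$. Let $H$ be a real Hilbert space. Then (4) converges strongly to $x^*$ for all admissible data in $H$ if and only if $\dim H<N$.*

*Proof.* Suppose that $\dim H\ge N$. Let $C$ be an $N$-dimensional subspace, identified with $\mathbb R^N$. Let $S$ be the cyclic shift of coordinates, $u=(1,\dots,1)$ and $v=w=(1,0,\dots,0)$. Then (15) holds in $C$ with $D=N\mathbb Z$. The proof of Proposition 3.5(b), with $I_j=J_j$, $m_j=0$ and $\lambda_n=\beta_ns_n$, gives data for which $x_n\not\to x^*$.

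Suppose that $\dim H<N$. Conditions (C1)–(C3) and (C5) hold. We follow the proof of Theorem 3.3, where by Remark 3.4 it suffices to show that $\bar w\in\Omega_A$. We may assume that all $n_j$ are congruent modulo $N$. Then $E$ contains every $h\ge0$ outside one residue class $h_0$ modulo $N$, where $0\le h_0<N$.

The restriction of a Fourier–Stieltjes sequence to an arithmetic progression is again such a sequence. Hence the limits

$$q_l=\lim_{L\to\infty}\frac1L\sum_{h<L}(w_{l+Nh}-p)\qquad(l\ge0)$$

exist. They satisfy $q_{l+N}=q_l$ and $\bar w-p=N^{-1}\sum_{l<N}q_l$. By (12), $p+q_l\in\Omega_A$ for $0\le l<N$, $l\ne h_0$.

Weak and strong convergence coincide in $H$. So (11) gives $\langle w_h-p,w_l-p\rangle=g(h-l)$, and therefore $\langle q_{h+1},q_{l+1}\rangle=\langle q_h,q_l\rangle$. Thus the Gram matrix of $q_0,\dots,q_{N-1}$ is circulant. Its eigenvalues are

$$\frac1N\Big\|\sum_{l<N}\omega^lq_l\Big\|^2,\qquad\omega^N=1, \tag{18}$$

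with the norm taken in the complexification of $H$.

Assume that $\bar w\notin\Omega_A$. Choose $y\in H$ and $c\in\mathbb R$ such that

$$\langle y,z-p\rangle\le c<\langle y,\bar w-p\rangle\quad\text{for all }z\in\Omega_A.$$

Since $p\in\Omega_A$, we have $c\ge0$. The numbers $Q_l=\langle y,q_l\rangle-c$, $0\le l<N$, have positive sum and are nonpositive for $l\ne h_0$. Hence $Q_{h_0}>\sum_{l\ne h_0}|Q_l|$. For every $N$th root of unity $\omega\ne1$, it follows that

$$\sum_{l<N}\omega^l\langle y,q_l\rangle=\sum_{l<N}\omega^lQ_l\ne0.$$

Also $\sum_{l<N}\langle y,q_l\rangle>Nc\ge0$. So none of the eigenvalues (18) vanishes, and $q_0,\dots,q_{N-1}$ are linearly independent. This contradicts $\dim H<N$. □

## 4. Consequences

Our first consequence contains Theorem 3.3 of [7] and imposes no condition on the variation of the step sizes.

**Corollary 4.1.** *Assume (C1), (6) and $\beta_{n+1}-\beta_n\to0$. Then, for all admissible data, (4) converges strongly to $x^*$.*

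*Proof.* For fixed $L$ and $\theta\notin2\pi\mathbb Z$,

$$\limsup_n\Big|\sum_{h<L}\beta_{n+h}e^{ih\theta}\Big|\le\Big|\sum_{h<L}e^{ih\theta}\Big|\le\frac2{|1-e^{i\theta}|}.$$

So $\{\beta_n\}$ is nonresonant, and (C2) holds. Apply Remark 3.2 and Theorem 3.3. □

The step sizes in the algorithms of [4, 5] can be characterized in the same way.

**Theorem 4.2.** *Let $s_n\ge0$ and $\sup s_n<2\mu$. The iteration (3) converges strongly to $x^*$ for all admissible data with $B=0$ and all $\{\alpha_n\}\subset(0,1)$ satisfying (W) if and only if $\{s_n\}$ is Bohr positive. In that case it does so for all $\{\alpha_n\}$ satisfying (C1).*

*Proof.* Let $\{s_n\}$ be Bohr positive and assume (C1). Put $T_n=SP_C(I-s_nA)$, which is nonexpansive. Define $X_1=x_1$ and

$$X_{n+1}=\alpha_nf(x^*)+(1-\alpha_n)T_nX_n.$$

The sequences $\tilde x_n=T_nX_n$ and $\tilde y_n=X_{n+1}$ satisfy (4) with $\beta_n=0$, the constant contraction $f(x^*)$, the pair of mappings $(0,A)$, and the pair of step sizes $(0,s_{n+1})$. By Theorem 3.3, with $\nu=\mu$, and Remark 3.4, we get $\tilde x_n\to P_Ff(x^*)=x^*$. Hence $X_n\to x^*$.

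Following Suzuki [22], we compare the two iterations:

$$\|x_{n+1}-X_{n+1}\|\le(1-(1-k)\alpha_n)\|x_n-X_n\|+k\alpha_n\|X_n-x^*\|.$$

Lemma 2.2(iii) gives $x_n\to x^*$.

Conversely, suppose that $\{s_n\}$ is not Bohr positive. As in the proof of Theorem 3.6, choose a Bohr set $D$, intervals $I_j$ with $\sum_{h\in D(L_j)}s_{n_j+h}\le1$, and the anchor sequence (17). For the data constructed in the first case of Proposition 3.5(b), we have $Su=u$, so (3) becomes

$$x_{n+1}=S\big(x_n+\alpha_n(u-x_n)-(1-\alpha_n)s_nAx_n\big).$$

Thus (16) holds with $\alpha_n$, $(1-\alpha_n)s_n$ and $n_j$ in place of $\gamma_n$, $\lambda_n$ and $m_j$. Summing over $I_j$ shows that $x_n\not\to0=x^*$. □

## 5. Conclusion

For nonnegative step sizes bounded away from $2\mu$ and $2\nu$, we have determined all weights and step sizes for which the S-iteration process of Halpern-type converges to the viscosity solution for all admissible data and all anchor sequences satisfying (W). Nonresonance and Bohr positivity replace the positive lower bounds and the summable variation required in [7]. Freely oscillating step sizes and suitable aperiodic skipping are therefore allowed, while skipping with period $N$ fails exactly from dimension $N$ onward.

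The characterization concerns the whole class of anchor sequences. For one prescribed anchor sequence, Theorem 3.3 gives sufficient conditions and Proposition 3.5 gives necessary ones; we do not claim that these coincide.

## References

[1] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, C. R. Acad. Sci. Paris 258 (1964) 4413–4416.

[2] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[3] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.

[4] H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, Nonlinear Anal. 61 (2005) 341–350.

[5] J. Chen, L. Zhang and T. Fan, Viscosity approximation methods for nonexpansive mappings and monotone mappings, J. Math. Anal. Appl. 334 (2007) 1450–1461.

[6] D. R. Sahu, Applications of the S-iteration process to constrained minimization problems and split feasibility problems, Fixed Point Theory 12 (2011) 187–204.

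[7] D. R. Sahu, A. Kumar and C.-F. Wen, S-iteration process of Halpern-type for common solutions of nonexpansive mappings and monotone variational inequalities, Filomat 33 (2019) 1727–1746.

[8] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007) 2350–2360.

[9] R. I. Boţ and D. Meier, A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces, J. Comput. Appl. Math. 395 (2021) 113589.

[10] S. Takahashi and W. Takahashi, Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space, Nonlinear Anal. 69 (2008) 1025–1033.

[11] H. Zhang and F. Wang, J. Appl. Math. 2013, Article ID 647524.

[12] M. O. Uba, A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems, arXiv:2606.03088 (2026).

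[13] K. Aoyama and Y. Kimura, Strong convergence theorems for strongly nonexpansive sequences, Appl. Math. Comput. 217 (2011) 7537–7545.

[14] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[15] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A 280 (1975) 1511–1514.

[16] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641–3645.

[17] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[18] H. K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003) 659–678.

[19] Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed., Cambridge University Press, Cambridge, 2004.

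[20] T. Suzuki, Reich's problem concerning Halpern's convergence, Arch. Math. 92 (2009) 602–613.

[21] A. O. Gelfond, Sur les nombres qui ont des propriétés additives et multiplicatives données, Acta Arith. 13 (1968) 259–265.

[22] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007) 342–352.
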